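# THE NUMBER OF CONDENSED PATTERNS IN THE HOPFIELD MODEL AT FIXED OVERLAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou expressed the free energy of the Hopfield model at fixed overlap with one pattern as a supremum over models that retain $r$ binary patterns in a Gaussian bulk. At equilibrium, $r=1$ is known to suffice. We prove that at fixed overlap no single $r$ suffices for all loads. For each temperature $T$ in an interval $(T_1,2/3)$, the least $r$ that gives the free energy at all overlaps is $(c_*(T)+o(1))\alpha^{-1/4}$ as the load $\alpha$ tends to zero, with an explicit $c_*(T)>0$. The endpoint $2/3$ is sharp: for $T\ge 2/3$, two patterns suffice at every load. At each positive temperature, stopping at $r$ patterns costs $O(r^{-2})$ uniformly in the load, and this rate is optimal for $T\in(T_1,2/3)$. Finally, for every $n$ there is an open set of parameters on which a typical configuration at fixed overlap is correlated with exactly $n$ other patterns.

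**Contents**

1. Introduction
2. From retained patterns to random fields
3. Upper bounds on the number of patterns
4. Small load
5. Mixtures and typical configurations

## 1. Introduction

Let $\xi^1,\dots,\xi^M$ be independent uniform points of $\{-1,1\}^N$, with $M/N\to\alpha>0$. The Hopfield model [8] at temperature $T=1/\beta$ is defined by the energy

$$H_N(\sigma)=-\frac N2\sum_{\mu\le M}m_\mu(\sigma)^2,\qquad m_\mu(\sigma):=\frac{\xi^\mu\cdot\sigma}{N}.$$

A pattern is condensed in $\sigma$ when its overlap $m_\mu(\sigma)$ is of order one. Since Amit, Gutfreund and Sompolinsky [4], the model has been analyzed by keeping the condensed patterns binary and treating the rest as Gaussian noise. Barra and Durante [6] justified this reduction with an unspecified number of retained patterns. Ali, Boursier, Chen, Ho, Issa and Mourrat [2] proved that one pattern gives the equilibrium free energy. To study the wells that store the memories, Zhou [13] fixed the overlap with $\xi^1$. His formula is a supremum over all numbers of retained patterns, and he showed that one is not always enough.

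We ask how far this supremum can be shortened. It always stops at a finite number, but that number can be arbitrarily large. We find the temperature below which it becomes unbounded, and its exact growth at small load just below that temperature.

There are two difficulties. The Gaussian bulk may break replica symmetry, so the upper bounds have to hold for an unknown Parisi measure. Also, many small overlaps act almost like additional Gaussian noise, so the lower bounds have to resolve differences of order $r^{-2}$ in a problem of unbounded dimension.

**1.1. Upper bounds.** Let $\bar m_N\to m$ be possible values of $m_1$. The free energy at fixed overlap is

$$\Lambda^{\mathrm R}(m):=\lim_{N\to\infty}\frac1N\,\mathbb E\log 2^{-N}\sum_{m_1(\sigma)=\bar m_N}e^{-\beta H_N(\sigma)}.$$

Let $\Theta_r(m)$ be the same limit when $\xi^{r+1},\dots,\xi^M$ are replaced by independent standard Gaussian vectors. By [13, Theorem 3.1], these limits exist and are continuous on $[-1,1]$, and $\Lambda^{\mathrm R}=\sup_{r\ge1}\Theta_r$. We study

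$$r_*(\alpha,T):=\inf\{r\ge1:\ \Theta_r=\Lambda^{\mathrm R}\text{ on }[-1,1]\}.$$

**Theorem 1.1** (Upper bounds). *Let $\alpha,T>0$.*

(a) *With a universal constant $C$,*
$$r_*(\alpha,T)\le 2+C\min\{T^{-5/2}(1+\alpha^{-1/4}),\ 1+\alpha^{-5/4}\}.$$

(b) *If $T\ge2/3$, then $r_*(\alpha,T)\le2$.*

(c) *For all $r\ge1$, $0\le\Lambda^{\mathrm R}-\Theta_r\le C_Tr^{-2}$ on $[-1,1]$, where $C_T$ depends only on $T$.*

The second bound in (a) is uniform in $T$. By [13, Lemma 5.14], the same number of patterns therefore gives the energy at fixed overlap at $T=0$.

**1.2. Main theorem.** Let $\psi:=\log\cosh$, let $Z$ be a standard Gaussian, and put $m_\circ:=1/\sqrt3$ and $h_\circ:=\operatorname{atanh}m_\circ$. For $T$ slightly below $2/3$, the equations

$$\mathbb E\psi''(h+\sqrt vZ)=T,\qquad \mathbb E\psi^{(4)}(h+\sqrt vZ)=0\tag{1.1}$$

have a unique solution $(v_*,h_*)$ near $(0,h_\circ)$, and $v_*\sim\frac98(\frac23-T)$ (Subsection 4.2). Put $m_*:=\mathbb E\tanh(h_*+\sqrt{v_*}Z)$ and

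$$c_*(T):=\frac{4}{(1-T)^{1/4}}\Big(\frac{v_*}{5}\Big)^{5/4}\Big(\frac{2}{45}\big|\mathbb E\psi^{(6)}(h_*+\sqrt{v_*}Z)\big|\Big)^{1/2}.\tag{1.2}$$

**Theorem 1.2** (Number of retained patterns). *There is $T_1<2/3$ such that the following hold for every $T\in(T_1,2/3)$.*

(a) *$\displaystyle\lim_{\alpha\to0}\alpha^{1/4}r_*(\alpha,T)=c_*(T)>0$.*

(b) *There is $c=c(T)>0$ such that $\max_m(\Lambda^{\mathrm R}(m)-\Theta_r(m))\ge cr^{-2}$ whenever $1\le r\le c\alpha^{-1/4}$.*

Thus the exponent $1/4$, the temperature $2/3$ and the rate $r^{-2}$ in Theorem 1.1 are all optimal. We do not compute $T_1$, and we claim no lower bound for $T\le T_1$.

**1.3. Typical configurations.** The retained patterns are visible in the binary model itself. Call a property *typical at* $(\alpha,T,m)$ if its probability under the Gibbs measure conditioned on $m_1=\bar m_N$ tends to $1$ in probability as $N\to\infty$. Let

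$$\mathcal N_\epsilon(\sigma):=\#\{\mu\ge2:|m_\mu(\sigma)|>\epsilon\}.$$

**Theorem 1.3** (Condensed patterns).

(a) *For all $\alpha,T,\epsilon>0$ and $|m|<1$, the bounds of Theorem 1.1(a),(b) typically hold with $1+\mathcal N_\epsilon$ in place of $r_*$.*

(b) *Let $T\in(T_1,2/3)$. There are overlaps $m(\alpha)\to m_*$ with the following property. Given $\epsilon'>0$, for all small $\alpha$ and then all small $\epsilon$, the inequality $|\alpha^{1/4}\mathcal N_\epsilon-c_*(T)|\le\epsilon'$ is typical at $(\alpha,T,m(\alpha))$.*

(c) *For each $n\ge1$ there is a nonempty open set of $(\alpha,T,m)$ at each point of which, for all small $\epsilon$, typically $\mathcal N_\epsilon=n$ and the moduli of these $n$ overlaps differ by at most $\epsilon$.*

**1.4. Relation to prior work.** We rely on the fixed-overlap formula of [13, Theorems 2.3 and 3.1] and on the disorder comparison of [2, Section 6]. Both are preprints, and we restate what we use in Subsections 2.1 and 5.2. The computer-assisted results of [13] are not needed.

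The comparison arguments of [6, 2, 13] give a truncation error $O(1/r)$, and leave open whether the supremum at fixed overlap is attained. Barra and Durante point out that their reduction does not determine the number of patterns. The answer of [2] concerns equilibrium without a field.

Several steps adapt earlier ideas. The susceptibility bound in Lemma 2.2 is a random-field version of [13, Lemma 4.13(b)]. The use of the Paley–Zygmund inequality in Lemma 4.2 comes from [13, Theorem 6.6]. Subsection 5.2 follows the sector decomposition of [6, 2].

At zero load and temperature, the problem formally becomes that of maximizing the level-one Fourier weight of a Boolean function with given mean. For that problem, Yu [12] proved that the Gaussian value is optimal at small means.

**1.5. Comparison with physics.** Symmetric mixtures of $n$ patterns were found in [3], where, without a constraint, they are at best metastable. Gayrard [7] constructs mixtures that are local minima of the energy when $M$ grows slowly enough. By Theorem 1.3(c), once one overlap is fixed, a symmetric mixture of any number of further patterns can carry almost all of the Gibbs measure. The point $T=2/3$, $m^2=1/3$ is also the tricritical point of the Curie–Weiss model in a symmetric two-valued random field [1]. In both problems it arises from the zero of $\psi^{(4)}$.

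**1.6. Outline of the proof.** Section 2 rewrites the formula of [13] as a maximization over random fields $\sum_ja_j\eta_j$, where the $\eta_j$ are independent signs and $Ta_j$ is an overlap. Section 3 varies two coefficients at a time. The resulting conditions cannot hold when $T\ge2/3$, and at small load they force $a_j^4\gtrsim\sqrt\alpha$ for all nonzero coefficients but one.

Section 4 shows that, near $m_*$, a coefficient $a_j$ gains about $da_j^4-c_6a_j^6$ over Gaussian noise of the same variance, where $d$ vanishes at $m_*$ and $c_6>0$. The variance therefore splits into order $1/d$ pieces, with a total gain of order $d^2$. The bulk gains order $\sqrt\alpha$ from the same variance, so the splitting stops at $d\asymp\alpha^{1/4}$. Section 5 constructs mixtures of each order and returns to the Gibbs measure.

## 2. From retained patterns to random fields

In this section, we express $\Theta_r$ and $\Lambda^{\mathrm R}$ through one functional of a random field, and derive the optimality conditions for the bulk. Throughout, $|m|<1$.

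**2.1. Notation and inputs.** Let $\mathcal A$ be the set of nonincreasing nonnegative sequences $a\in\ell^2$. We write $|a|$ for the $\ell^2$ norm, $n(a)$ for the number of nonzero terms, $p_k:=\sum_ja_j^k$, and $S_a:=\sum_ja_j\eta_j$. A *field* is a variable $W=S_a+\sqrt gZ$ with $g\ge0$. The signs $\eta_j$ and the standard Gaussians $Z,Z'$ are independent.

A sequence of fields of bounded variance has a subsequence along which $a$ converges in $\ell^\infty$ and $W$ converges to a field, in law and with all moments. Indeed, $a_j^2\le|a|^2/j$, and the $\ell^2$ mass lost in the limit becomes Gaussian by the central limit theorem.

For a probability measure $\zeta$ on $[0,1]$, put

$$\delta(w):=\int_w^1\zeta[0,u]\,\mathrm du,\qquad \mathcal E(\zeta):=\frac12\int_0^1\Big(\frac1{\delta(w)}-\frac1{1-w}\Big)\mathrm dw.$$

The last integrand is nonnegative. For $s>0$, let $P=P_{s,\zeta}:=\phi(0,\cdot)$, where

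$$-\partial_w\phi=\frac s2\big(\phi_{xx}+\zeta[0,w]\phi_x^2\big),\qquad\phi(1,\cdot)=\psi.$$

Given an initial variable $X_0$, let $\mathrm dX_w=s\zeta[0,w]\phi_x(w,X_w)\,\mathrm dw+\sqrt s\,\mathrm dB_w$ and $Q(w):=\mathbb E\phi_x(w,X_w)^2\le1$. We use the following standard consequences of the control representation of $\phi$ and of Itô's formula [5, 9]; see also [13, Lemma 4.8].

* **(P1)** $P_{s,\zeta}(x)$ is jointly convex in $(\zeta,x)$. It is even, strictly convex and 1-Lipschitz in $x$, and $0\le P(x)-\mathbb E\psi(x+\sqrt sZ)\le s\delta(0)/2$.
* **(P2)** The derivative of $\mathbb EP(X_0)$ in the direction $\zeta'-\zeta$ is $\frac s2\int_0^1Q(w)(\zeta'-\zeta)[0,w]\,\mathrm dw$. Its derivative in $s$ is $\frac12(1-\int wQ\,\mathrm d\zeta)$.
* **(P3)** $Q'(w)=s\,\mathbb E\phi_{xx}(w,X_w)^2\le s$, and $\mathbb EP''(X_0)=1-\int Q\,\mathrm d\zeta$.

These quantities depend continuously on $s$, $\zeta$ and the initial law.

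We now recall the formula of [13]. For $t=(t_\eta)$ with entries in $[-1,1]$, indexed by $\eta\in\{-1,1\}^{r-1}$, let $\omega(t):=\mathbb E_\eta[\eta t_\eta]$. Let $\Pi_r(m)$ be the set of $t$ with $\mathbb E_\eta t_\eta=m$. With $P^*$ the Legendre transform, put

$$\Phi^{(r)}(t):=\sup_{s>0}\min_\zeta\Big\{\alpha\mathcal E(\zeta)+\frac\alpha2\log\frac{eTs}\alpha-\frac{Ts}2-\mathbb E_\eta P^*_{s,\zeta}(t_\eta)\Big\},\tag{2.1}$$

where $\zeta$ is supported in $[0,s/(s+\alpha)]$. This is [13, (2.7), (2.13), (4.7)], with $s$ equal to $\alpha\beta$ times the radius variable used there. By [13, Theorem 2.3], $\Phi^{(r)}$ is continuous. It is the limit, uniformly in $t$, of the expected free energy of the Gaussian bulk when the sites form $2^{r-1}$ classes of asymptotically equal size with magnetizations $t_\eta$. By [13, Theorem 3.1],

$$\Theta_r(m)=\max_{t\in\Pi_r(m)}\mathcal F_r(t),\qquad\mathcal F_r(t):=\frac\beta2\big((\mathbb E_\eta t_\eta)^2+|\omega(t)|^2\big)+\Phi^{(r)}(t).\tag{2.2}$$

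The next observation lets us treat all Parisi measures at once.

**Lemma 2.1.** *For every $s,\zeta$ there is a real random variable $Y$ with $P'(x)=\mathbb E\tanh(x+Y)$ for all $x$. In particular, $\|P^{(k)}\|_\infty\le\|\psi^{(k)}\|_\infty$ for $k\ge1$.*

*Proof.* For finitely supported $\zeta$, the cascade representation [10, Theorem 2.9] gives
$$P(x)=\text{const}+\mathbb E\log\sum_i\pi_i\cosh(x+Y_i),$$
with random weights $\pi_i$ and Gaussian variables $Y_i$. If $U_\pm:=\sum_i\pi_ie^{\pm Y_i}$, the sum equals $\sqrt{U_+U_-}\cosh(x+Y)$ with $Y:=\frac12\log(U_+/U_-)$. For general $\zeta$, approximate and take a limit point of the laws of $Y$ on $[-\infty,\infty]$. It has no mass at infinity, since $P'(\pm\infty)=\pm1$. □

**2.2. The optimal bulk.** For a field $W$, define

$$F(W,s;\zeta,h):=\mathbb EP_{s,\zeta}(h+W)-hm+\alpha\mathcal E(\zeta)+\frac\alpha2\log\frac{eTs}\alpha-\frac T2(s+\mathbb EW^2).$$

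Let $F(W,s)$ be its infimum over $h\in\mathbb R$ and $\zeta$ with compact support in $[0,1)$, and let $G(W):=\sup_{s>0}F(W,s)$. By (P1), $G(W)+\frac T2\mathbb EW^2$ is 1-Lipschitz for the Wasserstein distance of order one.

Put $v:=s+\mathbb EW^2$. Taking for $\zeta$ the Dirac mass at $1-\theta/s$, with $0<\theta\le s$, gives

$$F(W,s)\le\mathbb E\psi(h+W+\sqrt{s-\theta}Z')-hm+\frac\theta2+\frac{\alpha s}{2\theta}+\frac\alpha2\log\frac{T\theta}\alpha-\frac{Tv}2.\tag{2.3}$$

With $h=0$ and $\theta=\min(s,\sqrt{\alpha s})$, the right side tends to $-\infty$ as $s\to0$, and is at most $C(1+\sqrt v)-Tv/2$. On the other hand,

$$G(0)\ge F(0,\alpha/T)\ge\min_h\{\psi(h)-hm\}\ge-\log2.\tag{2.4}$$

It follows that

$$F(W,s)\ge G(0)-1\quad\Longrightarrow\quad v\le C,\tag{2.5}$$

where $C$ is independent of $m$, and is uniform over $\alpha\le1$ and $T\in[\frac12,1]$.

**Lemma 2.2.** *Let $W=S_a+\sqrt gZ$ be a field.*

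(a) *The infimum defining $F(W,s)$ is attained at a unique $(\zeta,h)$, and $\zeta$ is supported in $[0,s/(s+\alpha)]$. The minimizer is continuous in the parameters. The derivatives of $F(W,s)$ in $s$, $g$ and $a_j$ exist and are computed with the minimizer held fixed. The supremum defining $G(W)$ is attained.*

(b) *Let $s$ attain $G(W)$. At the minimizer, put $\chi:=\mathbb EP''(h+W)$, $D:=T-\chi$, $w_0:=\min\operatorname{supp}\zeta$ and $\tau:=\sqrt{sw_0}$. Then*

$$s\ge\frac\alpha T,\qquad s\delta(0)=\frac\alpha D,\qquad\frac{T\sqrt\alpha}{1+\sqrt\alpha}\le D\le T,\tag{2.6}$$

$$\mathbb E\phi_{xx}(w_0,h+W+\tau Z')^2\le\frac{D^2}\alpha,\qquad\tau^2\ge\frac{\alpha}{D^2}\,\mathbb EP'(h+W)^2.\tag{2.7}$$

(c) *$G(S_a+\sqrt gZ)\le G(S_a)$.*

*Proof.* (a) Fix $\bar w\in(s/(s+\alpha),1)$, and restrict $\zeta$ to $[0,\bar w]$. The objective is continuous, strictly convex and coercive in $h$, so it has a unique minimizer. Put

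$$R(w):=\int_0^w\delta^{-2},\qquad\Gamma(w):=\frac12\int_w^{\bar w}(sQ-\alpha R).$$

By (P2), the derivative of the objective toward the Dirac mass at $w$ is $\Gamma(w)-\int\Gamma\,\mathrm d\zeta$. Hence every point of $\operatorname{supp}\zeta$ minimizes $\Gamma$ on $[0,\bar w]$.

Let $w_1:=\max\operatorname{supp}\zeta$. We have $\delta'(u)=-\zeta[0,u]$ almost everywhere, $\delta(w_1)=1-w_1$, and $\int_{w>u}(1-w)\,\mathrm d\zeta=\delta(u)-(1-u)\zeta[0,u]$. Fubini's theorem therefore gives

$$\int(1-w)R\,\mathrm d\zeta=\frac1{\delta(0)}-1,\qquad R(w_1)-\int R\,\mathrm d\zeta=\frac1{1-w_1}-\frac1{\delta(0)}.\tag{2.8}$$

Adding these yields $w_1/(1-w_1)\le R(w_1)$. If $w_1>0$, then $\Gamma'(w_1)\le0$, so $\alpha R(w_1)\le sQ(w_1)\le s$. Thus $w_1\le s/(s+\alpha)$, and the minimizer does not depend on $\bar w$. Uniqueness and compactness give its continuity and the rule for derivatives. The supremum in $s$ is attained by (2.3).

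(b) We have $sQ=\alpha R$ on $\operatorname{supp}\zeta$. At positive points this is $\Gamma'=0$. If $0$ is in the support, then $\Gamma'(0)\ge0$ forces $Q(0)=0$. Stationarity in $s$ reads
$$T=\frac\alpha s+1-\int wQ\,\mathrm d\zeta,$$
so $s\ge\alpha/T$. By (P3) and (2.8),

$$D=\frac\alpha s+\int(1-w)Q\,\mathrm d\zeta=\frac\alpha s\Big(1+\int(1-w)R\,\mathrm d\zeta\Big)=\frac\alpha{s\delta(0)}.$$

On $[0,w_0]$, the function $\delta$ is constant and $X$ has no drift. The inequality $\Gamma''(w_0)\ge0$ is then the first part of (2.7). Since $\chi=\mathbb E\phi_{xx}(w_0,X_{w_0})$, it implies $D\ge\sqrt\alpha\chi=\sqrt\alpha(T-D)$, which completes (2.6). Finally, $sQ(w_0)=\alpha w_0/\delta(0)^2$ gives $\tau^2=\alpha Q(w_0)/D^2$, and $Q(w_0)\ge Q(0)$.

(c) Suppose that the continuous function $g'\mapsto G(S_a+\sqrt{g'}Z)$ attains its maximum on $[0,g]$ at some $g'>0$. At an optimal $s$, the derivative of $F$ in $g'$ is $-D/2<0$. Decreasing $g'$ would increase the value, a contradiction. □

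**2.3. Optimal fields.** Let $\mathcal O(m)$ be the set of maximizers of $a\mapsto G(S_a)$ on $\mathcal A$. By invariance under permutations and sign changes, they are also maximizers on $\ell^2$.

**Proposition 2.3.** *Every maximizing sequence has a subsequence converging in $\ell^\infty$ to a point of $\mathcal O(m)$. In particular, $\mathcal O(m)$ is nonempty and compact in $\ell^\infty$. Moreover,*

$$\Theta_r(m)=\frac{\beta m^2}2+\max_{n(a)<r}G(S_a),\qquad\Lambda^{\mathrm R}(m)=\frac{\beta m^2}2+\max_{a\in\mathcal A}G(S_a),\tag{2.9}$$

*and $\mathcal F_r(t)\le\beta m^2/2+G(S_{\beta\omega(t)})$ for $t\in\Pi_r(m)$.*

*Proof.* A maximizing sequence is bounded in $\ell^2$ by (2.5). Along a subsequence its fields converge to some $S_a+\sqrt gZ$, and $a\in\mathcal O(m)$ by Lemma 2.2(c).

Let $a\in\mathbb R^{r-1}$. Legendre duality gives

$$\max_{t\in\Pi_r(m)}\mathbb E_\eta[t_\eta S_a-P^*(t_\eta)]=\min_h\{\mathbb EP(h+S_a)-hm\},$$

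with maximizer $t_\eta=P'(h+S_a)$. The function being maximized is concave in $t$ and, by (P1), convex in $\zeta$. Sion's theorem [11], applied to (2.1) at each $s$, yields

$$G(S_a)=\max_{t\in\Pi_r(m)}\Big\{a\cdot\omega(t)-\frac T2|a|^2+\Phi^{(r)}(t)\Big\}.$$

At fixed $t$, the right side is largest at $a=\beta\omega(t)$. With (2.2), this proves the formula for $\Theta_r$ and the last claim. The formula for $\Lambda^{\mathrm R}$ follows because finitely supported sequences are dense in $\ell^2$. □

By (2.9) and continuity at $m=\pm1$,

$$r_*(\alpha,T)=1+\sup_{|m|<1}\ \min_{a\in\mathcal O(m)}n(a).\tag{2.10}$$

## 3. Upper bounds on the number of patterns

In this section, we prove Theorem 1.1. We fix $a\in\mathcal O(m)$, an optimal $s$, and the corresponding $(\zeta,h)$. Stationarity in $a_j$ and Bessel's inequality give

$$Ta_j=\mathbb E[\eta_jP'(h+S_a)],\qquad T^2|a|^2\le\mathbb EP'(h+S_a)^2\le1.\tag{3.1}$$

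**3.1. Two coefficients at a time.** Suppose that $i<j$ and $a_j>0$. Put $u_\pm:=a_i\pm a_j$ and

$$\rho(x):=\mathbb EP''\Big(h+x+\sum_{l\ne i,j}a_l\eta_l\Big),\qquad A(u):=\frac1{2u}\int_{-u}^u\rho,\qquad A(0):=\rho(0).$$

**Lemma 3.1.** *We have $A(u_+)=T\ge A(u_-)$, with equality if $a_i\ne a_j$.*

*Proof.* The variable $a_i\eta_i+a_j\eta_j$ takes the values $\pm u_+,\pm u_-$ with equal weights. At fixed $(s,\zeta,h)$, therefore,
$$\partial F/\partial u_\pm=\tfrac12u_\pm(A(u_\pm)-T).$$
Stationarity gives the equalities.

If $u_-=0$, change $u_-$ to $\epsilon$, keeping $u_+$ and $s$ fixed. Let $(\zeta_\epsilon,h_\epsilon)$ be the new minimizer, and let $A_\epsilon$ be the function $A$ built from it. The new value is at most the old one, and $(\zeta_\epsilon,h_\epsilon)$ is a trial for the old problem. Hence $\int_0^\epsilon u(A_\epsilon(u)-T)\,\mathrm du\le0$. Divide by $\epsilon^2$ and let $\epsilon\to0$, using continuity of the minimizer. □

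The temperature $2/3$ comes from the following inequality.

**Lemma 3.2.** *Let $X$ be a real random variable, and let $A(u)$ be the average of $x\mapsto\mathbb E\operatorname{sech}^2(X+x)$ over $[-u,u]$. If $u>0$ and $A(u)\ge2/3$, then $A(u')>A(u)$ for all $u'\in[0,u)$.*

*Proof.* Integration gives

$$A(u)=\frac{\sinh2u}{2u}\,\mathbb E\frac1{\cosh^2X+\sinh^2u}.$$

Differentiate, and use Cauchy–Schwarz and $\coth x<1/x+x/3$. For $u>0$, we obtain

$$A'(u)\le\Big(2\coth2u-\frac1u\Big)A(u)-2uA(u)^2<2uA(u)\Big(\frac23-A(u)\Big).$$

The maximum of $A$ on $[u',u]$ is at least $2/3$. It cannot be attained in $(u',u]$, since $A'$ would be negative at that point. □

**Lemma 3.3.** *Let $J:=\sup_{|x|\le u_+}|\rho^{(4)}(x)|$, so that $J\le\|\psi^{(6)}\|_\infty$. With a universal $C$,*

$$D\le CJa_i^4,\qquad|\mathbb EP^{(4)}(h+S_a)|\le CJa_i^2.$$

*Proof.* Let $B(u):=\frac12(\rho(u)+\rho(-u))$ and $\rho_2:=\rho''(0)$. On $[0,u_+]$,

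$$B(u)=\rho(0)+\frac{\rho_2u^2}2+O(Ju^4),\qquad A(u)=\rho(0)+\frac{\rho_2u^2}6+O(Ju^4),$$

and $A'=(B-A)/u=\rho_2u/3+O(Ju^3)$. By Lemma 3.1, $A'\ge0$ somewhere in $(u_-,u_+)$, so $\rho_2\ge-CJu_+^2$. Since $\chi=\frac12(B(u_+)+B(u_-))$,

$$0<D=A(u_+)-\chi=-\frac{\rho_2}{12}(u_+^2+3u_-^2)+O(Ju_+^4).$$

Together, these give $|\rho_2|\le CJu_+^2$ and $D\le CJu_+^4$. Finally,
$$\mathbb EP^{(4)}(h+S_a)=\tfrac12\big(B''(u_+)+B''(u_-)\big)=\rho_2+O(Ju_+^2),$$
and $u_+\le2a_i$. □

**3.2. Counting the coefficients.** By (2.10), the next proposition proves Theorem 1.1(a),(b).

**Proposition 3.4.** *Every $a\in\mathcal O(m)$ satisfies*
$$n(a)\le1+C\min\{T^{-5/2}(1+\alpha^{-1/4}),\,1+\alpha^{-5/4}\}.$$
*If $T\ge2/3$, then $n(a)\le1$.*

*Proof.* By Lemma 2.1, the function $A$ of Subsection 3.1 has the form required in Lemma 3.2. If $T\ge2/3$ and $a_2>0$, Lemmas 3.1 and 3.2 contradict each other. This proves the last claim.

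For general $T$, let $i$ be any index with $a_{i+1}>0$, and take $j=i+1$. Lemma 3.3 and (2.6) give

$$a_i^4\ge\frac{cT\sqrt\alpha}{1+\sqrt\alpha}.\tag{3.2}$$

Since $|a|^2\le T^{-2}$, the first bound follows.

For the second, (2.7), (3.1) and $D\le T$ give $\tau^2\ge\alpha|a|^2$. If $2a_i>\tau$, then $a_i^2\ge\alpha|a|^2/4$. Otherwise $u_+\le\tau$. In that case, let
$$\bar\rho(x):=\mathbb E\phi_{xx}\Big(w_0,h+x+\sum_{l\ne i,j}a_l\eta_l\Big).$$
The density of $a_i\eta_i+a_j\eta_j+\tau Z$ is at least $e^{-1/2}$ times that of $\tau Z$. So Jensen's inequality and (2.7) give $\mathbb E\bar\rho(\tau Z)^2\le e^{1/2}D^2/\alpha$. The flow below $w_0$ is the heat flow, and hence

$$\rho(x)=\mathbb E\big[\bar\rho(\tau Z)\,e^{xZ/\tau-x^2/(2\tau^2)}\big].$$

Differentiating four times and using Cauchy–Schwarz, we get $J\le CD/(\sqrt\alpha\,\tau^4)$. Lemma 3.3 now yields $a_i^2\ge c\alpha^{1/4}\tau^2\ge c\alpha^{5/4}|a|^2$. Summing over $i$ gives $n(a)-1\le C(\alpha^{-1}+\alpha^{-5/4})$, which proves the second bound. □

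**3.3. The truncation error.** We need an Edgeworth expansion whose error is small relative to $p_6$. For a field of variance $v$,

$$p_4\le va_1^2,\qquad p_4^2\le vp_6.\tag{3.3}$$

**Lemma 3.5.** *Let $W$ be a field of variance $v$. Let $\varphi=\psi^{(k)}(x+\cdot)$ with $k\ge0$, and put $\varphi_l:=\mathbb E\varphi^{(l)}(\sqrt vZ)$. Then*

$$\mathbb E\varphi(W)=\varphi_0-\frac{p_4}{12}\varphi_4+\frac{p_6}{45}\varphi_6+\frac{p_4^2}{288}\varphi_8+O(a_1^2p_6),$$

*with a constant depending only on $k$ and an upper bound for $v$.*

*Proof.* We have
$$\psi(x)=\int_0^\infty\frac{1-\cos ux}{u\sinh(\pi u/2)}\,\mathrm du.$$
It is therefore enough to show that, for $u\ge0$,

$$\mathbb Ee^{iuW}=e^{-vu^2/2}\Big(1-\frac{p_4u^4}{12}-\frac{p_6u^6}{45}+\frac{p_4^2u^8}{288}\Big)+O\big(a_1^2p_6u^8(1+u^4)\big).$$

If $a_1u\le1$, the expansion of $\log\cos$ shows that the left side is $e^{-vu^2/2-z}$, with
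$$z=\frac{p_4u^4}{12}+\frac{p_6u^6}{45}+O(p_8u^8),\qquad0\le z\le Cp_4u^4.$$
Expand $e^{-z}$ to second order. By (3.3), each of $p_8$, $p_4p_6$ and $p_4^3$ is $O(a_1^2p_6)$.

If $a_1u>1$, every term is bounded by the error. Indeed, $1\le p_6u^6\le a_1^2p_6u^8$, while $p_4^2u^8\le vp_6u^8$ and $p_4u^4\le1+p_4^2u^8$. □

*Proof of Theorem 1.1(c).* Let $a\in\mathcal O(m)$, so $|a|\le\beta$. For $r\le2$, use $G(S_a)-G(0)\le\mathbb E|S_a|\le\beta$. For $r\ge3$, put
$$k:=\lfloor(r-1)/2\rfloor,\qquad U:=\sum_{j>k}a_j^2,\qquad p:=\sum_{j>k}a_j^4.$$
We may assume $U>0$. Then $p\le\min(U^2,U\beta^2/k)$.

Let $l:=\min(k,\lfloor U^2/p\rfloor)$. Replace the tail $\sum_{j>k}a_j\eta_j$ by $l$ signs with coefficient $(p/l)^{1/4}$, plus a Gaussian of variance $U-\sqrt{lp}\ge0$. The two tails have the same variance and the same sum of fourth powers. All their squared coefficients are at most $\sqrt2\beta^2/k$, so their sums of sixth powers are at most $2\beta^6/k^2$.

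By Lemmas 3.5 and 2.1, the replacement changes $\mathbb EP(h+S_a)$ by at most $C_T/k^2$, uniformly in $(s,\zeta,h)$. It changes $G$ by at most the same amount. Now remove the Gaussian by Lemma 2.2(c). At most $2k<r$ coefficients remain, and (2.9) concludes the proof. □

## 4. Small load

In this section, we prove Theorem 1.2. We assume $T\in[\frac12,1]$ and $\alpha\le\frac12$. From now on, a pair $(a,s)$ has total field $W:=S_a+\sqrt sZ$, of variance $v:=|a|^2+s$.

Call the pair *admissible* if $F(S_a,s)=G(S_a)\ge G(0)$. The maximizers in either formula of (2.9), with an optimal $s$, are admissible. Such pairs satisfy $s\ge\alpha/T$ and $v\le C$. At their minimizers,

$$\sup_x\big|P^{(k)}(x)-\mathbb E\psi^{(k)}(x+\sqrt sZ)\big|\le C_k\alpha^{1/4}\qquad(k\ge0).\tag{4.1}$$

Indeed, for $k=0$ the difference is $O(\sqrt\alpha)$ by (P1) and (2.6). For $k\ge1$, use Lemma 2.1 and the interpolation inequality $\|\varphi^{(k)}\|_\infty^2\le C_k\|\varphi\|_\infty\|\varphi^{(2k)}\|_\infty$.

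**4.1. The gain of the bulk.** Put

$$f(W):=\min_h\{\mathbb E\psi(h+W)-hm\}-\frac{Tv}2,\qquad q(W):=\mathbb E\tanh^2(h_W+W)\ge m^2,$$

where $h_W$ is the minimizer.

**Lemma 4.1.** *Uniformly for $m\in[\frac12,\frac34]$, $s\ge\alpha/T$ and bounded $v$,*

$$f(W)\le F(S_a,s)\le f(W)+C\sqrt\alpha.\tag{4.2}$$

*If also $s\le1/5$, then*

$$F(S_a,s)=f(W)+\sqrt{\alpha s\,q(W)}+O(\alpha^{3/4}).\tag{4.3}$$

*Proof.* By (P1) and $\mathcal E\ge0$, for all $(\zeta,h)$,

$$F(S_a,s;\zeta,h)\ge\mathbb E\psi(h+W)-hm-Tv/2.\tag{4.4}$$

For the upper bound, write $q=q(W)\ge1/4$. Apply (2.3) to $S_a$, with $h=h_W$ and $\theta=\min(s,\sqrt{\alpha s/q})$. Removing Gaussian variance $\theta$ lowers $\mathbb E\psi$ by $\theta(1-q)/2+O(\theta^2)$. Thus

$$F(S_a,s)-f(W)\le\frac{\theta q}2+\frac{\alpha s}{2\theta}+C\alpha\log\frac1\alpha\le\sqrt{\alpha sq}+C\alpha\log\frac1\alpha.$$

This proves (4.2) and the upper bound in (4.3).

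Let $(\zeta,h)$ be the minimizer. The right side of (4.4) is convex in $h$, and uniformly strictly convex on bounded sets. So (4.2) gives $|h-h_W|\le C\alpha^{1/4}$. For small $\alpha$, it follows that
$$q':=\mathbb E\tanh^2(h+W)=q+O(\alpha^{1/4})\ge s.$$
Let $Q_1$ be the function $Q$ for the Dirac mass at $1$ and $X_0=h+S_a$. Then $Q_1(1)=q'$ and $Q_1'\le s\le q'$, so $Q_1(w)\ge q'w$. Convexity in $\zeta$ and (P2) give

$$\mathbb EP(h+S_a)-\mathbb E\psi(h+W)\ge\frac{sq'}2\int_0^1w\,\zeta[0,w]\,\mathrm dw=\frac{sq'}2\int_0^1\delta.$$

Restrict this integral and the one defining $\mathcal E$ to $[0,1-\alpha]$, and use $sq'\delta+\alpha/\delta\ge2\sqrt{\alpha sq'}$. We obtain
$$F(S_a,s)\ge f(W)+(1-\alpha)\sqrt{\alpha sq'}-\frac\alpha2\log\frac1\alpha,$$
which completes (4.3). □

**Lemma 4.2.** *The variance $v$ of admissible pairs tends to $0$, uniformly, as $(\alpha,T,m)\to(0,\frac23,m_\circ)$.*

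*Proof.* Let
$$k(u):=\frac{u^2}3+\psi(h_\circ)-\frac12\big[\psi(h_\circ+u)+\psi(h_\circ-u)\big].$$
Then $k'(u)=u(\frac23-A(u))$, with $A$ as in Lemma 3.2 for $X=h_\circ$. Since $A(0)=2/3$, that lemma gives $A<2/3$ on $(0,\infty)$. So $k$ is positive and increasing there.

The field $W$ is symmetric and $\mathbb EW^4\le3v^2$, so $\mathbb P(W^2\ge v/2)\ge1/12$ by Paley–Zygmund. The trial $h=h_\circ$ gives

$$f(W)\le\psi(h_\circ)-h_\circ m+\Big(\frac13-\frac T2\Big)v-\frac1{12}k\big(\sqrt{v/2}\big).$$

On the other hand, (4.2) and (2.4) give $f(W)\ge\psi(h_\circ)-h_\circ m_\circ-o(1)$. As $v$ is bounded, $v\to0$. □

**4.2. Expansion around a Gaussian field.** For $v\ge0$, let $h(v,m)$ solve $\mathbb E\tanh(h+\sqrt vZ)=m$, and put $\psi_k(v,m):=\mathbb E\psi^{(k)}(h(v,m)+\sqrt vZ)$. These functions are smooth up to $v=0$, and

$$\partial_m\psi_k=\frac{\psi_{k+1}}{\psi_2},\qquad\partial_v\psi_k=\frac12\Big(\psi_{k+2}-\frac{\psi_{k+1}\psi_3}{\psi_2}\Big),\qquad\partial_vf(\sqrt vZ)=\frac{\psi_2-T}2.$$

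At $(0,m_\circ)$,

$$(\psi_2,\dots,\psi_6)=\Big(\frac23,\,-\frac4{3\sqrt3},\,0,\,\frac{16}{3\sqrt3},\,-\frac{64}9\Big),\qquad\frac{\partial(\psi_2,\psi_4)}{\partial(v,m)}=\begin{pmatrix}-4/9&-2/\sqrt3\\-16/9&8/\sqrt3\end{pmatrix}.\tag{4.5}$$

The matrix is invertible. Hence, for $T$ slightly below $2/3$, the equations $\psi_2=T$, $\psi_4=0$ have a unique solution $(v_*,m_*)$ near $(0,m_\circ)$, and $v_*\sim\frac98(\frac23-T)$. This is the solution of (1.1).

Let $(\bar v,m)$ be near $(0,m_\circ)$, and suppose that $T=\psi_2(\bar v,m)$. Put $K:=f(\sqrt{\bar v}Z)$ and, at $(\bar v,m)$,

$$d:=-\frac{\psi_4}{12},\quad\kappa:=-\frac{\partial_v\psi_2}2,\quad\lambda:=-\frac{\partial_v\psi_4}{12},\quad c_6:=-\frac{\psi_6}{45},\quad c_8:=\frac{\psi_8-\psi_5^2/\psi_2}{288}+\frac{\lambda^2}{2\kappa}.$$

At $(0,m_\circ)$, both $\kappa=2/9$ and $c_6=64/405$ are positive.

**Lemma 4.3.** *There are $v_0\in(0,\frac15]$ and $c>0$ with the following property. If $\bar v$, $v$ and $|m-m_\circ|$ are at most $v_0$, then $5|c_8|v_0<c_6$ and, with $y:=v-\bar v$,*

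$$f(W)-K=dp_4-c_6p_6+c_8p_4^2-\frac\kappa2\Big(y-\frac{\lambda p_4}\kappa\Big)^2+O\big((|y|+a_1^2)(y^2+p_6)\big),\tag{4.6}$$

$$f(W)-K\le dp_4-c(y^2+p_6).\tag{4.7}$$

*Proof.* Consider $h\mapsto\mathbb E\psi(h+W)-hm$ at $h=h(v,m)$, and evaluate the $\psi_k$ at $(v,m)$ for now. By Lemma 3.5 and (3.3), the first derivative is $-p_4\psi_5/12+O(p_6)$ and the second is $\psi_2+O(p_4)$. The third derivative is bounded. Minimizing gives

$$f(W)=f(\sqrt vZ)-\frac{p_4}{12}\psi_4+\frac{p_6}{45}\psi_6+\frac{p_4^2}{288}\Big(\psi_8-\frac{\psi_5^2}{\psi_2}\Big)+O(a_1^2p_6).$$

Now $f(\sqrt vZ)=K-\kappa y^2/2+O(|y|^3)$ and $-\psi_4(v,m)/12=d+\lambda y+O(y^2)$. The other coefficients change by $O(|y|)$ when $v$ is replaced by $\bar v$. Completing the square gives (4.6).

The square term in (4.6) is at most $-\kappa y^2/4+Cp_4^2$. Since $p_4^2\le v_0p_6$ and $|y|+a_1^2\le2v_0$, (4.7) follows for small $v_0$. □

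**4.3. Where many patterns can occur.** The next lemma excludes all overlaps but one.

**Lemma 4.4.** *Fix $T<2/3$ close enough to $2/3$. Along any sequence with $\alpha\to0$, $m\in[0,1)$, $a\in\mathcal O(m)$ and $n(a)\to\infty$, we have $m\to m_*$.*

*Proof.* Apply Lemma 3.3 with $i=n(a)-1$, so that $a_i\to0$. With (4.1), it gives $\mathbb E\psi''(h+W)\to T$ and $\mathbb E\psi^{(4)}(h+W)\to0$. As $v$ is bounded, the first limit bounds $h$. Pass to a convergent subsequence and keep the same letters for the limits. By (3.1), the limit $X=h+W$ satisfies

$$\mathbb E\psi'(X)=m\ge0,\quad\mathbb E\psi''(X)=T,\quad\mathbb E\psi^{(4)}(X)=0,\quad\mathbb E[\eta_1\psi'(X)]=Ta_1,\tag{4.8}$$

with $|h|+v$ bounded uniformly in $T$.

We first show that such solutions have $(v,m)\to(0,m_\circ)$ as $T\uparrow2/3$. By compactness, it suffices to examine (4.8) at $T=2/3$. The identity $\psi^{(4)}=4\psi''-6(\psi'')^2$ then gives $\operatorname{Var}\psi''(X)=0$, so $|X|=h_\circ$ almost surely. Hence

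$$0=\operatorname{Var}(X^2)=4h^2v+2(v^2-p_4).$$

If $v>0$, this forces $X=h_\circ\eta_1$. The last equation of (4.8) would then read $\tanh h_\circ=h_\circ\operatorname{sech}^2h_\circ$, which is false by strict concavity. So $v=0$ and $m=m_\circ$.

Now let $T$ be close to $2/3$, and put
$$B(u):=\frac12\sum_\pm\mathbb E\psi''(X-a_1\eta_1\pm u).$$
By the preceding step and (4.5), $B^{(4)}<0$ on $[0,a_1]$. Suppose that $a_1>0$. Since $B$ is even and $B''(a_1)=0$, we get $B''>0$ on $[0,a_1)$, so $B$ is strictly increasing there. But (4.8) says that
$$\frac1{a_1}\int_0^{a_1}B=T=B(a_1).$$
Hence $a=0$. The limit field is Gaussian, and (4.8) gives $(v,m)=(v_*,m_*)$. □

We choose $T_1$ so that, for each $T\in(T_1,2/3)$, Lemma 4.4 holds, $\max(v_*,|m_*-m_\circ|)<v_0$, and admissible pairs have $v\le v_0$ for $(\alpha,m)$ near $(0,m_*)$. The last requirement can be met by Lemma 4.2.

Fix such a $T$. For $m$ near $m_*$, let $\bar v(m)$ solve $\psi_2(\bar v,m)=T$. Since the Jacobian in (4.5) remains invertible nearby, the resulting function $d=d(m)$ has a simple zero at $m_*$.

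**4.4. The scaling limit.** In this subsection, $c_6$ and $c_8$ denote their values at $(v_*,m_*)$. Put

$$\nu(V):=\sqrt{2c_6}\;V\Big(\frac{v_*-V}{1-T}\Big)^{1/4},\qquad0\le V\le v_*.$$

Its maximum is attained at $V=4v_*/5$ and equals the constant $c_*(T)$ of (1.2).

**Proposition 4.5.** (a) *Suppose that $\alpha\to0$, $m\to m_*$, $a\in\mathcal O(m)$ and $|a|^2\to V$. Then $V\le v_*$ and $\alpha^{1/4}n(a)\to\nu(V)$.*

(b) *For each $V\in(0,v_*)$ there are overlaps $m(\alpha)\to m_*$ such that $|a|^2\to V$ as $\alpha\to0$, uniformly over $a\in\mathcal O(m(\alpha))$.*

*Proof.* Write $d_+:=\max(d,0)$. Let $L\to0$ be a scale such that $d_+/L\to\bar d$ and $\sqrt\alpha/L^2\to\ell$, with finite limits that are not both zero. Along a subsequence, $L=\max(d_+,\alpha^{1/4})$ is such a scale. On $[0,v_*]\times[0,\infty)$, define

$$H(U,x):=U\big(\bar dx-(c_6-c_8U)x^2\big)+\ell\sqrt{(1-T)(v_*-U)}.$$

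Its maximum is positive. Put $\Delta:=(G(S_a)-K)/L^2$.

*Step 1: trials.* Fix $U<v_*$ and $x>0$. Take $\lfloor U/(Lx)\rfloor$ coefficients of square $Lx$, and choose $s$ so that $y=\lambda p_4/\kappa$. Then $s\to v_*-U$, the total field tends to $\sqrt{v_*}Z$, and $q(W)\to1-T$. By (4.3) and (4.6), the value of this pair is $K+L^2(H(U,x)+o(1))$. Thus $\liminf\Delta\ge\max H$.

*Step 2: the optimizer.* For an optimal pair, Step 1, (4.2) and (4.7) give

$$0\le d_+p_4-c(y^2+p_6)+C\sqrt\alpha.$$

Since $p_4\le\sqrt{p_6}$, we get $y^2+p_6=O(L^2)$. Hence $a_1\to0$, $v\to v_*$, $s\to v_*-V\ge0$ and $q(W)\to1-T$. By (4.3) and (4.6),

$$\Delta\le\bar d\,\frac{p_4}L-c_6\frac{p_6}{L^2}+c_8\frac{p_4^2}{L^2}+\ell\sqrt{(1-T)(v_*-V)}+o(1).$$

If $V=0$, then $p_4^2\le|a|^2p_6=o(L^2)$, and so $(0,x)$ maximizes $H$ for every $x$. If $V>0$, pass to a subsequence along which $p_4/(L|a|^2)\to x$. The last display becomes

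$$\Delta\le H(V,x)-c_6\sum_ja_j^2\Big(\frac{a_j^2}L-x\Big)^2+o(1).$$

So $(V,x)$ maximizes $H$, and the sum tends to $0$. Moreover $x>0$, because $H(V,0)<\max H$.

*Step 3: counting.* By (3.2), all nonzero coefficients but one satisfy $a_j^2\ge c\alpha^{1/4}$. A set of coefficients of total variance $o(1)$ therefore contains $o(\alpha^{-1/4})$ nonzero terms. This proves (a) when $V=0$.

When $V>0$, it applies to the coefficients with $|a_j^2/L-x|>\epsilon$, for each $\epsilon>0$. Counting the others and letting $\epsilon\to0$ gives

$$\alpha^{1/4}n(a)\to\sqrt\ell\,V/x.\tag{4.9}$$

To evaluate this limit, note that

$$\max_xH(U,x)=\frac{\bar d^2U}{4(c_6-c_8U)}+\ell\sqrt{(1-T)(v_*-U)}.\tag{4.10}$$

If $\ell=0$, this increases in $U$. So $V=v_*$, and the limit in (4.9) is $0=\nu(V)$. If $\ell>0$, then $V<v_*$, because (4.10) has slope $-\infty$ at $v_*$. The two stationarity equations of $H$ give

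$$\bar d=2(c_6-c_8V)x,\qquad c_6x^2=\frac\ell2\sqrt{\frac{1-T}{v_*-V}}.$$

The second turns the limit in (4.9) into $\nu(V)$. This proves (a).

*Step 4: choice of the overlap.* Given $\bar d>0$, choose $m(\alpha)$ with $d=\bar d\alpha^{1/4}$, and take $L=\alpha^{1/4}$, so that $\ell=1$. The derivative of (4.10) has the sign of

$$\bar d^2c_6\frac{\sqrt{v_*-U}}{(c_6-c_8U)^2}-2\sqrt{1-T}.$$

This expression is strictly decreasing in $U$, since $5|c_8|v_*<c_6$. Choose $\bar d$ so that it vanishes at the prescribed $V$. Then $V$ is the unique maximizer of (4.10), and Step 2 proves (b). □

*Proof of Theorem 1.2.* (a) By symmetry, we may take $m\ge0$ in (2.10). Lemma 4.4 and Proposition 4.5(a) give $\limsup\alpha^{1/4}r_*\le\max\nu=c_*(T)$. Both parts of Proposition 4.5, with $V=4v_*/5$, give the matching lower bound.

(b) Take $m$ near $m_*$ with $d>0$. Use $\lfloor c_6v_*/d\rfloor$ coefficients of square $d/(2c_6)$, and choose $s$ so that $y=\lambda p_4/\kappa$. By (4.2) and (4.6), there are $c_1,d_0,\alpha_0>0$ such that, for $d\le d_0$ and $\alpha\le\alpha_0$,

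$$\Lambda^{\mathrm R}(m)-\beta m^2/2\ge K+c_1d^2.$$

Applying (4.2) and (4.7) to an optimal pair for $\Theta_r$ gives

$$\Theta_r(m)-\beta m^2/2\le K+\sum_{j<r}(da_j^4-ca_j^6)+C\sqrt\alpha\le K+C_1rd^3+C\sqrt\alpha.$$

Choose $m$ so that $d=\epsilon/r$, with $\epsilon:=\min(d_0,c_1/(2C_1))$. Then
$$\Lambda^{\mathrm R}(m)-\Theta_r(m)\ge\frac{c_1\epsilon^2}{2r^2}-C\sqrt\alpha.$$
This proves (b) once the constant in $r\le c\alpha^{-1/4}$ is small enough. □

## 5. Mixtures and typical configurations

In this section, we show that symmetric mixtures of every order are optimal for some parameters. We then show that the Gibbs measure selects the optimal fields.

**5.1. Mixtures of every order.**

**Proposition 5.1.** *For each $n\ge1$ there is a nonempty open set of $(\alpha,T,m)$ on which every $a\in\mathcal O(m)$ satisfies $a_1=\dots=a_n>0$ and $a_{n+1}=0$.*

*Proof.* By (4.5), we may use $(\bar v,m)$ in place of $(T,m)$ as local coordinates, with $T=\psi_2(\bar v,m)$. For small $\epsilon>0$, the conditions

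$$0<\bar v<\epsilon,\qquad|m-m_\circ|<\epsilon,\qquad\Big|\frac d{c_6\bar v}-\frac2n\Big|<\epsilon,\qquad0<\alpha<\bar v^8$$

define an open set. It is nonempty because $\partial_m\psi_4\ne0$. It suffices to prove that the conclusion holds eventually along any sequence of such parameters with $\epsilon\to0$.

By (4.2) and (4.6), the pair with $n$ coefficients of square $\bar v/n$ and $s=\alpha/T$ has value $K+c_6\bar v^3(n^{-2}+o(1))$. For an optimal pair, Lemma 4.2, (4.2), (4.7) and (3.3) then give
$$y^2+p_6\le Cd^2v+C\bar v^4\le C\bar v^2(\bar v+|y|).$$
So $y^2+p_6=O(\bar v^3)$. Put $x_j:=a_j^2/\bar v$, so that $\sum_jx_j\le1+o(1)$. Comparing the two pairs through (4.6), we find

$$\frac1{n^2}\le\sum_j\Big(\frac2nx_j^2-x_j^3\Big)+o(1)=\frac1{n^2}\sum_jx_j-\sum_jx_j\Big(x_j-\frac1n\Big)^2+o(1).$$

Hence $\sum_jx_j\to1$ and the last sum tends to $0$. It follows that

$$x_1,\dots,x_n\to1/n,\qquad x_{n+1}\to0.\tag{5.1}$$

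Suppose that, along a subsequence, $0<a_j<a_1$ for some $j$. Lemma 3.1 with $i=1$ gives $\int_{u_-}^{u_+}A'=0$. Since $A'(u)=\rho''(0)u/3+\rho^{(4)}(0)u^3/30+O(u^5)$,

$$\rho''(0)+\tfrac1{10}\rho^{(4)}(0)(a_1^2+a_j^2)=O(\bar v^2).$$

Taylor's formula then gives

$$\begin{aligned}\mathbb EP^{(4)}(h+S_a)&=\rho''(0)+\tfrac12\rho^{(4)}(0)(a_1^2+a_j^2)+O(\bar v^2)\\&=\tfrac25\rho^{(4)}(0)(a_1^2+a_j^2)+O(\bar v^2).\end{aligned}$$

The quantities $y$, $p_4$ and $\alpha^{1/4}$ are $o(\bar v)$. So (4.1), Lemma 3.5 and $\mathbb EP'(h+S_a)=m$ give $h=h(\bar v,m)+o(\bar v)$. The left side above is therefore $-12d+o(\bar v)$, while $\rho^{(4)}(0)=-45c_6+o(1)$. We conclude that $x_1+x_j\to4/(3n)$.

By (5.1), the only possible limits are $2/n$ and $1/n$. Thus all nonzero coefficients are equal, and (5.1) shows that there are $n$ of them. □

**5.2. The Gibbs measure.** Let $a(\sigma)\in\mathcal A$ be the nonincreasing rearrangement of $(\beta|m_\mu(\sigma)|)_{\mu\ge2}$, followed by zeros. Distances below are in $\ell^\infty$.

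**Proposition 5.2.** *For all $\alpha,T,\epsilon>0$ and $|m|<1$, typically $\operatorname{dist}(a(\sigma),\mathcal O(m))<\epsilon$.*

For a matrix $\Xi$ with $N$ rows and $O(N)$ columns, and a nonzero weight $\pi\ge0$ on the cube, put

$$\mathsf F(\Xi,\pi):=\frac1N\log2^{-N}\sum_\sigma\pi(\sigma)\int_{\mathbb D}e^{\sqrt{\beta/N}\,\sigma\cdot\Xi z}\,\mathrm d\gamma(z).$$

Here $\gamma$ is the standard Gaussian measure and $\mathbb D:=\{|z|\le L_0\sqrt N,\ |z|_\infty\le b\sqrt N\}$, with $b\in(0,1]$. This function of $\Xi$ is convex and $L_0\sqrt{\beta/N}$-Lipschitz. We use three facts from [2, Section 6], also recalled in [13, Subsection 3.3].

* For independent signs, $\|\Xi\|_{\mathrm{op}}\le C_0\sqrt N$ with probability tending to $1$.
* For independent signs or Gaussians, $\mathsf F$ deviates from its mean by more than $u$ with probability at most $Ce^{-cNu^2}$.
* The means of $\mathsf F$ for signs and for Gaussians differ by at most $C_\beta L_0^2b^2$ [2, Lemma 6.1].

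*Proof of Proposition 5.2.* By Proposition 2.3, there is $\Delta>0$ such that $G(S_a)\le\max_{a'}G(S_{a'})-\Delta$ whenever $\operatorname{dist}(a,\mathcal O(m))\ge\epsilon/2$.

Gauge $\xi^1$ to the constant vector, and let $\Xi$ have columns $\xi^2,\dots,\xi^M$. Put $L_0:=\sqrt\beta C_0+\sqrt\alpha+1$, and choose $b$ with $\sqrt\beta\,b\le\epsilon$ and $C_\beta L_0^2b^2\le\Delta/2$.

On the event $\|\Xi\|_{\mathrm{op}}\le C_0\sqrt N$, the set
$$I(\sigma):=\{\mu\ge2:\sqrt\beta|m_\mu(\sigma)|>b/2\}$$
has at most $k_0:=4\beta C_0^2/b^2$ elements. For large $N$, the translate of $\gamma$ with mean $(\sqrt{\beta N}m_\mu(\sigma))_{\mu\notin I(\sigma)}$ gives mass at least $1/2$ to $\mathbb D$. Hence the part of the partition function with $\operatorname{dist}(a(\sigma),\mathcal O(m))\ge\epsilon$ is at most

$$2\sum_{|I|\le k_0}\exp\big(N\mathsf F(\Xi_{I^c},\pi_I)\big).\tag{5.2}$$

The weight $\pi_I$ equals $\exp(\frac{\beta N}2(\bar m_N^2+\sum_{\mu\in I}m_\mu^2))$ when $m_1=\bar m_N$ and the rearrangement of $(\beta|m_\mu|)_{\mu\in I}$ is at distance at least $\epsilon/2$ from $\mathcal O(m)$. It is zero otherwise, and weights that vanish identically are omitted. Note that $\pi_I$ depends only on the columns in $I$.

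There are polynomially many sets $I$. Each splits the sites into $2^{|I|}$ classes according to the entries of its columns. By Hoeffding's inequality, with probability tending to $1$, all these classes have frequencies within $N^{-1/3}$ of $2^{-|I|}$.

Condition on columns in $I$ with this property, and put $r:=|I|+1$. Replacing $\Xi_{I^c}$ by a Gaussian matrix changes the mean of $\mathsf F$ by at most $\Delta/2$. The weight $\pi_I$ is constant once the class magnetizations $t$ are fixed, and there are polynomially many values of $t$. By Gaussian concentration, the Gaussian mean is at most the largest mean over a single $t$, plus $o(1)$.

Enlarging $\mathbb D$ to the whole space and using the limit recalled after (2.1), we bound this by $\max_t\mathcal F_r(t)+o(1)$, the maximum being over the $t$ allowed by $\pi_I$. Any limit point of such $t$ lies in $\Pi_r(m)$, and the rearranged moduli of $\beta\omega(t)$ are at distance at least $\epsilon/2$ from $\mathcal O(m)$. By Proposition 2.3, it satisfies $\mathcal F_r(t)\le\Lambda^{\mathrm R}(m)-\Delta$.

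Concentration and a union bound over $I$ now show that, with probability tending to $1$, (5.2) is at most $\exp(N(\Lambda^{\mathrm R}(m)-\Delta/3))$. The full partition function at fixed overlap is $\exp(N(\Lambda^{\mathrm R}(m)+o(1)))$ in probability, by [13, Theorem 3.1(iii),(iv)]. This proves the proposition. □

*Proof of Theorem 1.3.* Let $n_-$ and $n_+$ be the least and largest values of $n(a)$ on $\mathcal O(m)$. If $n_-\ge1$, then $a_{n_-}$ is bounded away from $0$ on this compact set. By Proposition 5.2, typically $\mathcal N_\epsilon\le n_+$ for every $\epsilon>0$, and $\mathcal N_\epsilon\ge n_-$ for all small $\epsilon$. Part (a) follows from Proposition 3.4, and part (b) from Proposition 4.5 with $V=4v_*/5$. Part (c) follows from Proposition 5.1, with Proposition 5.2 applied at distance $\beta\epsilon/2$. □

## Use of AI

The results and the text of this paper were produced by an AI system (Claude, Anthropic). No proof relies on a computer calculation.
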